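\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assu}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
\title{Fully Distributed Observer and Controller Design for Linear Systems: Separation Beyond Collective Strong Detectability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns estimation and control of a linear time-invariant plant by nodes that read part of the input and output and exchange only state estimates. Cao and Yin gave a fully distributed observer, and with it a separation principle, for undirected graphs and for plants whose state can be assembled from functionals that single nodes reconstruct. We give a fully distributed observer that needs only a joint rank and minimum-phase condition on each source component of a fixed directed graph. This condition is necessary, even for centrally designed nodes, if exponential convergence is required for all locally bounded inputs and all exponentially decaying, locally Lipschitz sensor and link noise. No node knows the graph, the number of nodes, or the sensors of the others. The nodes find their gains by a finite search that they do not coordinate. The errors obey an exponential bound that is independent of the inputs, which yields separation for globally Lipschitz, globally exponentially stabilizing feedback and for sliding mode feedback. The search is exhaustive, so its transient can be very large.
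\end{abstract}

\begin{IEEEkeywords}
Distributed state estimation, distributed control, separation principle, unknown inputs, adaptive systems.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Separation Principle and Its Assumptions}
For the plant $\dot x=Ax+Bu$, $y=Cx$, the observer
\begin{equation*}
\dot{\hat x}=A\hat x+Bu+L(C\hat x-y)
\end{equation*}
has an error $e=\hat x-x$ that obeys $\dot e=(A+LC)e$. The input is absent from this equation, so one observer serves every stabilizing feedback $u=K\hat x$. A suitable $L$ exists exactly when $(A,C)$ is detectable. If some inputs are not measured, detectability is replaced by the rank and minimum-phase conditions of Hautus \cite{Hautus}.

Two kinds of global information enter this construction. The observer reads all of $u$ and $y$, and its designer knows all of $A$, $B$, and $C$.

\subsection{Fully Distributed Estimation Problem}
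In a network, node $i$ reads a local input $u_i$, a local output $y_i$, and the state estimates of its neighbors. Following \cite{CaoYin}, we call an observer \emph{fully distributed} if each node is also designed from local data. Its gains may not depend on the graph, the number of nodes, or the sensors of other nodes, and no further messages are available for computing them. We ask whether this restriction reduces the class of plants whose state can be estimated.

\subsection{Existing Solutions}
\subsubsection{Designs based on local reconstruction}
For plants without inputs, detectability suffices for a fully distributed observer \cite{Kim20}. Unavailable inputs were treated in \cite{Yang,CaoWang} under a rank condition at every node. Cao and Yin \cite[Theorem~1]{CaoYin} replaced that condition by \emph{collective strong detectability}: the functionals of the state that the nodes reconstruct individually must together determine the state. For bounded unavailable inputs and a connected undirected graph, their fully distributed observer converges asymptotically. They also proved separation for linear and sliding mode feedback, and later applied the observer to agents with relative measurements \cite{Omni}. The geometric design in \cite{Zhao1} rests on a condition of the same type, namely that the subspaces lost by the individual nodes intersect trivially.

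\subsubsection{Designs based on global information}
In \cite{Kim24}, the nodes stabilize a multi-channel plant with gains that they compute by additional consensus on matrices. The recent scheme in \cite{Zhao2} exchanges only estimates and lets the lost subspaces intersect. It addresses stabilization, and its observer gains are synthesized from the whole model together with a compact family of feedback gains.

\subsection{Remaining Limitations}
\begin{itemize}
\item Local reconstruction cannot combine an input read at one node with an output read at another. It already fails for a double integrator whose force and position are read at different nodes (Section~\ref{sec:example}).
\item The designs that avoid local reconstruction need global model data, either in advance or through extra messages.
\item The observer of \cite{CaoYin} needs the full matrix $A$ at every node, bidirectional links, and bounded inputs. No convergence rate is established for it.
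\end{itemize}

\subsection{New Approach to Fully Distributed Design}
We remove these limitations for fixed graphs. Theorem~\ref{thm:main} gives a fully distributed observer under conditions of Hautus type on the pooled data of each source component. Theorem~\ref{thm:nec} shows that no network exchanging only estimates can do with less, if it must converge exponentially for all inputs and tolerate exponentially decaying noise. For this problem, therefore, global design information does not enlarge the class of admissible plants. Theorem~\ref{thm:mas} treats agents that do not know one another's dynamics, and Theorems~\ref{thm:fb} and~\ref{thm:sm} establish separation.

Each node moves through a fixed list of candidate gains and advances when its own residual reaches a threshold. The difficulty is that a suitable entry is known to work only when all nodes use it, and the nodes cannot tell one another which entry they hold. Our main observation is that they need not agree. A node that lags behind has a small residual, so using the wrong gain there amounts to a small disturbance of the correctly tuned network.

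Several tools are borrowed. Searching a dense set of gains is due to M{\aa}rtensson \cite{Martensson}. Switching at growing thresholds appears in \cite{Miller}, and decentralized switching for hierarchical plants in \cite{Aghdam}. Viewing an adaptive loop as a stable system driven by a monitored signal is familiar from \cite{Morse}. Our barrier term is a funnel controller \cite{Ilchmann}, which has been used for coupling in \cite{LeeTrenn} and, in prescribed performance form, for observers in \cite{Zaccherini}. The strong-coupling limit follows the idea of blended dynamics \cite{LeeShim}.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\im$ for the image, and $\col$ and $\diag$ for stacked and block diagonal arrangements. Real subspaces are complexified when needed. A signal \emph{decays exponentially} if its norm is at most $c\ee^{-\beta t}$ for some $c,\beta>0$. Inputs are measurable, and differential equations hold almost everywhere.

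\subsection{Problem Formulation}
The plant is
\begin{equation}\label{plant}
\dot x=Ax+Bu+B_vv,\qquad y_i=C_ix,\quad i=1,\dots,N,
\end{equation}
with state $x\in\R^n$, control input $u$, and unknown input $v$. Node $i$ reads $y_i$ and a subvector $u_i$ of $u$. Either may be absent. Collecting the other entries of $\col(u,v)$ in $u_{-i}$ gives
\begin{equation*}
Bu+B_vv=B_iu_i+B_{-i}u_{-i}.
\end{equation*}

Node $i$ knows $B_i$, $C_i$, a matrix $A_i$, and a subspace $\mathcal U_i$ that contains $\im B_{-i}$ and $\im(A-A_i)$. Thus
\begin{equation}\label{local}
\dot x=A_ix+B_iu_i+d_i,\qquad d_i(t)\in\mathcal U_i,
\end{equation}
where $d_i=B_{-i}u_{-i}+(A-A_i)x$. The \emph{standard case} is that of \cite{CaoYin}, namely $A_i=A$ and $\mathcal U_i=\im B_{-i}$. A larger $\mathcal U_i$ lets a node ignore part of the model. Let $P_i$ be the orthogonal projector onto $\mathcal U_i$ and $Q_i=I-P_i$. Then $Q_iA_i=Q_iA$.

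Node $i$ transmits only its estimate $\hat x_i$. Put $e_i=\hat x_i-x$. We allow noise: node $i$ receives $y_i+\nu_i$ from its sensor and $\hat x_j+\nu_{ij}$ from a neighbor $j$. The vector $\nu$ of all noise signals is locally Lipschitz throughout.

\begin{problem}[Distributed state estimation]\label{p1}
Find nodes such that all $e_i$ decay exponentially, for every $x(0)$, all locally bounded $u$ and $v$, and every exponentially decaying $\nu$.
\end{problem}

\begin{problem}[Distributed observer-based control]\label{p2}
Split $u=\col(u^\iota)$ and $B=[B^1\ \cdots\ B^{N_c}]$ among $N_c$ controller nodes. Given a state feedback, show that it still meets its objective when controller $\iota$ replaces $x$ by the estimate $\hat x_{i(\iota)}$ of an arbitrary observer node, with the observer left unchanged.
\end{problem}

\subsection{Communication Links}
The observer nodes communicate over a fixed directed graph. The weight $a_{ij}$ is positive if $j\ne i$ transmits to $i$, and zero otherwise. The Laplacian $\mathcal L=[l_{ij}]$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$.

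A \emph{source component} is a strongly connected component that receives no edge from outside. Let $\mathcal F$ be the set of nodes in no source component. By a \emph{block} we mean a source component or, if it is nonempty, the set $\mathcal F$. For a block $\mathcal B$, let $\mathcal L_{\mathcal B}$ be the corresponding principal submatrix of $\mathcal L$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:graph}
Each block $\mathcal B$ has positive weights $\pi_i$, summing to one, with the following properties. If $\mathcal B=\mathcal F$, the form $z^\top\diag(\pi_i)\mathcal L_{\mathcal B}z$ is positive definite. If $\mathcal B$ is a source component, then $\pi^\top\mathcal L_{\mathcal B}=0$, and the form is nonnegative and vanishes only when all $z_i$ are equal.
\end{lemma}
\begin{proof}
Every node of $\mathcal F$ is reachable from a source component. Hence $\mathcal L_{\mathcal F}$ is a nonsingular M-matrix and has a diagonal Lyapunov matrix \cite[Ch.~6]{Berman}. For a source component, take the positive left null vector $\pi$. The form then equals $\frac12\sum_{i,j}\pi_ia_{ij}(z_i-z_j)^2$.
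\end{proof}

The next lemma extends the positivity statement of \cite[Lemma~1]{CaoYin}.

\begin{lemma}\label{lem:pos}
Let $\mathcal B$ be a block and let $k_i>0$. If $\mathcal B$ is a source component, suppose that $\bigcap_{i\in\mathcal B}(\mathcal U_i\cap\ker C_i)=\{0\}$. Then
\begin{equation*}
\sum_{i\in\mathcal B}\frac{\pi_i}{k_i}z_i^\top\Big(k_i\sum_{j\in\mathcal B}l_{ij}z_j+C_i^\top C_iz_i\Big)>0
\end{equation*}
whenever the vectors $z_i\in\mathcal U_i$ are not all zero.
\end{lemma}
\begin{proof}
The Laplacian part and the output part are both nonnegative. On $\mathcal F$ the first is positive. On a source component, both vanish only if all $z_i$ equal one vector that lies in every $\mathcal U_i\cap\ker C_i$.
\end{proof}

\subsection{Main Assumption}
For a source component $\mathcal S$, define
\begin{equation*}
\mathcal D_{\mathcal S}=\bigcap_{i\in\mathcal S}\mathcal U_i,\qquad C_{\mathcal S}=\col(C_i)_{i\in\mathcal S}.
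\end{equation*}
Fix a number $\alpha\ge0$ that the convergence rate is to exceed. The choice $\alpha=0$ suffices for Problems~\ref{p1} and~\ref{p2}.

\begin{assu}\label{as}
For every source component $\mathcal S$:
\begin{enumerate}
\item[(a)] $\mathcal D_{\mathcal S}\cap\ker C_{\mathcal S}=\{0\}$;
\item[(b)] if $\re s\ge-\alpha$, $C_{\mathcal S}\xi=0$, and $(sI-A)\xi\in\mathcal D_{\mathcal S}$, then $\xi=0$.
\end{enumerate}
\end{assu}

\begin{rem}\label{rem:central}
Consider the standard case with $\alpha=0$, a strongly connected graph, and $[B\ B_v]$ of full column rank. Then $\mathcal D_{\mathcal S}$ is spanned by the columns whose inputs no node reads. Assumption~\ref{as} becomes the condition of \cite{Hautus} for a centralized observer with all the data. If every input is read by some node, it is detectability of $(A,\col(C_i))$.
\end{rem}

\begin{rem}\label{rem:compare}
Collective strong detectability \cite{CaoYin} means that $\sum_i\im T_{id}=\R^n$, where
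\begin{gather*}
(G_iC_i-T_{id}^\top)B_{-i}=0,\\
E_iT_{id}^\top+(G_iC_i-T_{id}^\top)A+(F_i-E_iG_i)C_i=0,
\end{gather*}
and either $E_i$ is Hurwitz or $T_{id}^\top=G_iC_i$. On a connected undirected graph, it implies Assumption~\ref{as} in the standard case with $\alpha=0$. Indeed, let $C_i\xi=0$. If $\xi\in\im B_{-i}$, the first identity gives $T_{id}^\top\xi=0$. If $(sI-A)\xi\in\im B_{-i}$ and $\re s\ge0$, the identities give $(E_i-sI)T_{id}^\top\xi=0$, and $T_{id}^\top\xi=0$ follows under either alternative. Section~\ref{sec:example} shows that the implication is strict.
\end{rem}

\section{Fully Distributed State Estimation Without Local Reconstruction}
\subsection{Theoretical Results}
All nodes use one list of gains, which depends only on $n$. Enumerate the pairs $(k,\Lambda)$, with $k$ a positive integer and $\Lambda\in\mathbb Q^{n\times n}$, as $\vartheta_0,\vartheta_1,\dots$. By inserting copies of $(1,0)$, arrange that $k+\|\Lambda\|\le2^j$ for $\vartheta_j$. To each \emph{level} $\ell=1,2,\dots$ assign the pair $\vartheta_j$, where $2^j$ is the largest power of two dividing $\ell$. Every pair then recurs periodically, and the pair of level $\ell$ satisfies
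\begin{equation}\label{size}
k+\|\Lambda\|\le\ell.
\end{equation}
The threshold of level $\ell$ is
\begin{equation}\label{tau}
\tau_\ell(t)=(\ell!)^2\,\ee^{-(\alpha+1/\ell)t}.
\end{equation}
We will use the properties
\begin{subequations}\label{tauprop}
\begin{align}
\tau_\ell(t)&\ge\ell^2\tau_{\ell-1}(t),&&\ell\ge2,\label{gap}\\
\tau_\ell(t')&\le\ee^{(\alpha+1/\ell)(t-t')}\tau_\ell(t),&&t'\le t.\label{slow}
\end{align}
\end{subequations}

Node $i$ keeps a private level $\ell_i(t)$ and uses the pair $(k_i,\Lambda_i)$ of that level. It forms the signals
\begin{subequations}\label{signals}
\begin{align}
\delta_i&=\sum\nolimits_ja_{ij}(\hat x_i-\hat x_j-\nu_{ij}),\\
o_i&=C_i^\top(C_i\hat x_i-y_i-\nu_i),\\
\varepsilon_i&=k_i\delta_i+o_i+\Lambda_i\zeta_i,\\
\psi_i&=\frac{P_i\varepsilon_i}{\rho_i-\|P_i\varepsilon_i\|},
\end{align}
\end{subequations}
and, on the domain $\|P_i\varepsilon_i\|<\rho_i$, it runs
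\begin{subequations}\label{node}
\begin{align}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i-Q_i\varepsilon_i-\psi_i,\label{xhat}\\
\dot\zeta_i&=k_i(o_i-\zeta_i),\qquad\zeta_i(0)=0,\\
\dot\rho_i&=-(\alpha+1)\rho_i.
\end{align}
\end{subequations}
The initial estimate is arbitrary. The barrier term $\psi_i$ acts in the directions of the unavailable signal $d_i$, and takes the place of the discontinuous term in \cite{CaoYin}.

The level is driven by the residual $r_i=\col(\delta_i,o_i,\zeta_i)$ through three rules.
\begin{enumerate}
\item[R1.] The initial level is the least $\ell\ge2$ such that $\|r_i(0)\|\le\tau_{\ell-1}(0)$.
\item[R2.] When $\|r_i(t)\|$ reaches $\tau_{\ell_i}(t)$, the level increases by one.
\item[R3.] On entering level $\ell$ at time $t\ge0$, the node sets $\rho_i=2\ell\tau_{\ell-1}(t)$.
\end{enumerate}
The residual does not jump, and $\|r_i\|\le\tau_{\ell-1}$ on entry to level $\ell$. By \eqref{size}, $\|\varepsilon_i\|\le(\ell+1)\tau_{\ell-1}<\rho_i$ at that moment, so the node starts each level inside its domain. Along any solution,
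\begin{equation}\label{inv}
\|r_i\|<\tau_{\ell_i},\qquad\|P_i\varepsilon_i\|<\rho_i\le2\ell_i\tau_{\ell_i-1}.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold. There is an integer $\kappa$, depending only on the plant, the subspaces $\mathcal U_i$, the weighted graph, $\alpha$, and the list, with the following property. Let $u$ and $v$ be locally bounded, and let $b\ge1$ be an integer such that $\|e_i(0)\|\le\tau_b(0)$ for all $i$ and $\|\nu(t)\|\le\tau_b(t)$ for all $t$. Then the network \eqref{signals}, \eqref{node} with rules R1--R3 has a unique solution on $[0,\infty)$, and
\begin{equation}\label{bound}
\ell_i(t)\le b+\kappa,\qquad\|\hat x_i(t)-x(t)\|\le\tau_{b+\kappa}(t)
\end{equation}
for all $i$ and $t\ge0$. In particular, the gains $k_i,\Lambda_i$ change finitely often. If all $d_i$ and $\dot\nu$ are bounded, then the barrier terms $\psi_i$ are bounded too.
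\end{thm}
The proof is given in Sections~\ref{app:pair} and~\ref{app:main}.

A suitable $b$ exists whenever $\nu$ decays exponentially at a rate above $\alpha$. With $\alpha=0$, the observer thus solves Problem~\ref{p1}. By Remark~\ref{rem:compare}, it covers every plant and graph of \cite[Theorem~1]{CaoYin}, with the same local data and the same messages.

For the converse, we put no restriction on how the nodes are built. A node may be any rule specifying which locally Lipschitz signals $\hat x_i$ are admissible responses to the signals it receives. A \emph{run} is a family of responses on $[0,\infty)$ that is consistent with the links. Since a source component receives no messages from outside, solving Problem~\ref{p1} is understood to include that each source component by itself has a run, and that its errors decay exponentially in every run.

\begin{thm}\label{thm:nec}
In the standard case, the following are equivalent.
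\begin{enumerate}
\item[(i)] Problem~\ref{p1} is solved by some nodes, which may be designed with complete knowledge of the plant and graph.
\item[(ii)] Assumption~\ref{as} holds with $\alpha=0$.
\item[(iii)] Problem~\ref{p1} is solved by the fully distributed nodes of Theorem~\ref{thm:main} with $\alpha=0$.
\end{enumerate}
\end{thm}
The proof is given in Section~\ref{app:nec}.

\begin{rem}
To accommodate persistent noise, freeze the thresholds \eqref{tau} and stop the decay of $\rho_i$ at a common time. Properties \eqref{tauprop} and \eqref{inv} remain valid, and all $\rho_i$ still share one decay rate. The proof uses nothing else about these functions, so \eqref{bound} holds with the frozen thresholds. Every bounded $\nu$ then gives bounded errors and finitely many gain changes.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} is a solvability result. The constant $\kappa$ depends on where a suitable pair occurs in the list. It can be very large, and the guaranteed rate $\alpha+1/(b+\kappa)$ can be close to $\alpha$. Where the assumptions of \cite{CaoYin} hold, the observer given there is simpler.
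\end{rem}

\subsection{Application to Interconnected Multi-Agent Systems}
Consider agents with dynamics
\begin{equation}\label{mas}
\dot{\breve x}_i=\sum\nolimits_j\breve A_{ij}\breve x_j+\breve B_iu_i,\qquad y_i=C_ix,
\end{equation}
where $x=\col(\breve x_i)$ and $A=[\breve A_{ij}]$. Agent $i$ reads $u_i$ and $y_i$. It knows the layout of $x$ and the matrices in its own equations \eqref{mas}, but not the dynamics of the other agents. Let $\mathcal U_i=\{x:\breve x_i=0\}$ and $A_i=Q_iA$, which retains only the $i$th block row of $A$.

\begin{thm}\label{thm:mas}
Let the graph be strongly connected. The nodes of Theorem~\ref{thm:main}, with these local models and $\alpha=0$, solve Problem~\ref{p1} for \eqref{mas} if and only if $(A,\col(C_i))$ is detectable.
\end{thm}
\begin{proof}
Here $\mathcal D_{\mathcal S}=\{0\}$, so Assumption~\ref{as} is the eigenvector test for detectability, and Theorem~\ref{thm:main} applies. Without detectability, some trajectory that does not tend to zero has zero inputs and outputs. No observer distinguishes it from $x\equiv0$.
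\end{proof}

By comparison, \cite[Theorem~2]{CaoYin} treats uncoupled, individually detectable agents with bounded inputs, each of which knows all the agent models. For relative measurements, the designs in \cite{Omni} use either the neighbors' inputs or a gain that depends on the graph. Theorem~\ref{thm:mas} needs neither.

\subsection{Analytical Example}\label{sec:example}
Let $\dot x_1=x_2$ and $\dot x_2=u$. Node~1 reads only $u$, node~2 reads only $x_1$, and $a_{12}=a_{21}=1$.

The identities in Remark~\ref{rem:compare} force $\im T_{1d}=\{0\}$, since $C_1=0$ and $A$ has no stable eigenvalue. They also force $T_{2d}^\top B=0$, since $C_2B=0$. Collective strong detectability therefore fails. Assumption~\ref{as} holds because $\mathcal U_1=\{0\}$ and $(A,C_2)$ is observable.

For $\alpha=0$, one suitable entry of the list is $k=1$, $\Lambda=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. Write $e_1=\col(p_1,p_2)$ and $e_2=\col(q_1,q_2)$. Let $z$ be the first entry of $\zeta_2$; the other filter states stay zero. If both nodes use this pair, $\nu=0$, and $P_2\varepsilon_2=0$, then $q_2=p_2-z$ and
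\begin{align*}
\dot p_1&=-p_1+p_2+q_1,&\dot p_2&=-z,\\
\dot q_1&=p_1+p_2-2q_1-z,&\dot z&=q_1-z.
\end{align*}
The input does not appear, and the characteristic polynomial $s^4+4s^3+5s^2+3s+2$ is Hurwitz.

\section{Distributed Observer-Based Feedback Control}
We now turn to Problem~\ref{p2}. In this section the observer is that of Theorem~\ref{thm:main} and $\nu=0$.

\subsection{Linear and Lipschitz Feedback}
\begin{thm}\label{thm:fb}
Let Assumption~\ref{as} hold and $v\equiv0$. Let $g^\iota(t,x)$ be continuous, and globally Lipschitz in $x$ uniformly in $t$. Suppose that
\begin{equation}\label{nominal}
\dot x=Ax+\sum\nolimits_\iota B^\iota g^\iota(t,x)
\end{equation}
has a uniformly globally exponentially stable solution $x_r$, which need not be bounded. Under $u^\iota=g^\iota(t,\hat x_{i(\iota)})$, every maximal solution is defined on $[0,\infty)$ and satisfies \eqref{bound}, and $x-x_r$ decays exponentially.
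\end{thm}
The proof is given in Section~\ref{app:control}.

The choice $g^\iota=K^\iota x$ extends \cite[Theorem~3]{CaoYin}, and adding a continuous reference signal gives tracking as in \cite[Theorem~4]{CaoYin}. Suppose that there is no unknown input, $B$ has full column rank, each input is read by some node, and the graph is strongly connected. By Remark~\ref{rem:central}, fully distributed separation then holds under the classical hypotheses of stabilizability and detectability.

\subsection{Sliding Mode Feedback}
Let $h(\omega)=\omega/\|\omega\|$ for $\omega\ne0$. As in Filippov's theory \cite{Filippov}, $h(0)$ may be any vector in the closed unit ball.

\begin{thm}\label{thm:sm}
Let Assumption~\ref{as} hold, $B_v=BX_v$, and $\|v(t)\|\le\bar v$. Let $K=\col(K^\iota)$ and $X>0$ satisfy $(A+BK)^\top X+X(A+BK)<0$, and let $\beta^\iota\ge\bar v\|X_v\|$. Under
\begin{equation*}
u^\iota=K^\iota\hat x_{i(\iota)}-\beta^\iota h\big((B^\iota)^\top X\hat x_{i(\iota)}\big),
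\end{equation*}
every maximal solution is defined on $[0,\infty)$ and satisfies \eqref{bound}, and $x$ decays exponentially.
\end{thm}
This is the control law of \cite[Theorem~5]{CaoYin}. The proof is also given in Section~\ref{app:control}.

\section{Conclusion}
On a fixed directed graph, whenever some network exchanging only estimates solves Problem~\ref{p1}, a fully distributed network solves it too. Its error bound does not involve the inputs, so one observer serves all the controllers in Theorems~\ref{thm:fb} and~\ref{thm:sm}. Two questions remain: whether the exhaustive search can be replaced by a tuning law with moderate transients, and whether the result extends to switching graphs.

\section{Appendix}
For a fixed block $\mathcal B$, vectors without a node index are stacked over $\mathcal B$. We write $\mathbf L=\mathcal L_{\mathcal B}\otimes I_n$, $\mathbf A=I\otimes A$, $\mathbf P=\diag(P_i)$, $\mathbf Q=\diag(Q_i)$, and $\mathbf R=\diag(R_i)$, where $R_i=C_i^\top C_i$. The letters $c$ and $\lambda$ denote positive constants that may change from line to line.

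\subsection{A Stabilizing Entry of the List}\label{app:pair}
We first study a comparison system in which all nodes of the block use the same pair $(k,\Lambda)$:
\begin{subequations}\label{frozen}
\begin{align}
\mathbf Q(\dot e-\mathbf Ae)+(k\mathbf L+\mathbf R)e+(I\otimes\Lambda)\zeta&=f^e,\label{frozen1}\\
\dot\zeta+k\zeta-k\mathbf Re&=f^\zeta.
\end{align}
\end{subequations}
Put $\chi=\col(e,\zeta)$ and $f=\col(f^e,f^\zeta)$.

\begin{lemma}\label{lem:pair}
Under Assumption~\ref{as}, each block has a pair $(k,\Lambda)$ in the list and constants $c_0,\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $M>0$. If a locally absolutely continuous solution of \eqref{frozen} on $[0,T)$ has $\|\chi(0)\|\le M\tau_\ell(0)$ and $\|f\|\le M\tau_\ell$ almost everywhere, then $\|\chi\|\le c_0M\tau_\ell$ on $[0,T)$.
\end{lemma}

\begin{proof}
\textit{Step 1: Reduction to eigenvalues.}
Multiplying \eqref{frozen1} by $\mathbf P$ removes the derivative. By Lemma~\ref{lem:pos}, $\mathbf P(k\mathbf L+\mathbf R)$ is invertible on $\im\mathbf P$. Hence $\mathbf Pe$ is almost everywhere a linear function of $\eta=\col(\mathbf Qe,\zeta)$ and $f$. The remaining equations take the form
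\begin{equation*}
\dot\eta=A_0\eta+B_0f
\end{equation*}
on $\im\mathbf Q\times\R^{n|\mathcal B|}$, with $A_0$ continuous in $\Lambda$.

Suppose that all eigenvalues of $A_0$ have real part below $-\alpha$. Then $\|\ee^{A_0t}\|\le c\ee^{-(\alpha+2/\ell_0)t}$ for some $\ell_0$. For $\ell\ge\ell_0$, variation of constants and \eqref{slow} give
\begin{equation*}
\|\eta(t)\|\le cM\tau_\ell(t)\Big(1+\int_0^t\ee^{-(t-t')/\ell_0}\,\mathrm dt'\Big).
\end{equation*}
The bound on $\chi$ follows almost everywhere, and then everywhere by continuity.

The eigenvalue condition is open in $\Lambda$. It therefore suffices to find a real $\Lambda$ for which it holds at all large integers $k$. If it fails for some $k>2\alpha$, the homogeneous equations \eqref{frozen} have a nonzero exponential solution with exponent $s$, where $\re s\ge-\alpha$. Its amplitudes satisfy $\zeta=\omega\mathbf Re$, with $\omega=k/(s+k)$ and $|\omega|\le2$. Thus $e\ne0$ and
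\begin{equation}\label{eig}
Q_i(sI-A)e_i+k(\mathbf Le)_i+(I+\omega\Lambda)R_ie_i=0
\end{equation}
for $i\in\mathcal B$. Use the inner product $\langle z,z'\rangle=\sum_i\pi_iz_i^*z_i'$, and normalize $\langle e,e\rangle=1$.

\textit{Step 2: The block $\mathcal F$.}
Take $\Lambda=0$. Pairing \eqref{eig} with $e$ and taking real parts gives $k\lambda\le\alpha+\|A\|$, by Lemma~\ref{lem:graph}. This is impossible for large $k$.

\textit{Step 3: Choice of $\Lambda$ for a source component $\mathcal S$.}
Let $\bar Q=\sum_i\pi_iQ_i$ and $\bar R=\sum_i\pi_iR_i$. Their kernels are $\mathcal D_{\mathcal S}$ and $\ker C_{\mathcal S}$. Take an orthogonal matrix $[D\ V]$ with $\im D=\mathcal D_{\mathcal S}$, where either part may be empty. Assumption~\ref{as}(a) gives $D^\top\bar RD>0$. The matrix
\begin{equation*}
Z=\big(I-D(D^\top\bar RD)^{-1}D^\top\bar R\big)V
\end{equation*}
satisfies $V^\top Z=I$, and
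\begin{equation}\label{param}
D^\top\bar R\xi=0\quad\Longrightarrow\quad\xi=ZV^\top\xi.
\end{equation}

Suppose that $V^\top AZa=sa$ and $\bar RZa=0$ with $a\ne0$. Then $\xi=Za$ is nonzero, $C_{\mathcal S}\xi=0$, and $V^\top(sI-A)\xi=0$. Assumption~\ref{as}(b) gives $\re s<-\alpha$. By pole placement, there is therefore a matrix $\Gamma$ such that all eigenvalues of $V^\top AZ-\Gamma\bar RZ$ have real part below $-\alpha$. Set $\Lambda=\bar QV\Gamma-VV^\top$, so that
\begin{equation}\label{Lam}
D^\top\Lambda=0,\qquad I+\Lambda=DD^\top+\bar QV\Gamma.
\end{equation}

\textit{Step 4: Large $k$.}
Suppose that \eqref{eig} has normalized solutions along a sequence $k\to\infty$. Put $\tilde e_i=e_i-\sum_j\pi_je_j$. By Lemma~\ref{lem:graph}, $\langle e,\mathbf Le\rangle=\langle\tilde e,\mathbf L\tilde e\rangle$, and the real part of this number is at least $\lambda\|\tilde e\|^2$. Pairing \eqref{eig} with $e$ yields
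\begin{equation}\label{energy}
s\langle e,\mathbf Qe\rangle+k\langle\tilde e,\mathbf L\tilde e\rangle=O(1).
\end{equation}
The real part shows that $k\|\tilde e\|^2=O(1)$. The second term of \eqref{energy} is then bounded, and hence so is the first. Along a subsequence, all $e_i$ tend to one vector $\xi\ne0$.

Summing \eqref{eig} with the weights $\pi_i$ eliminates the coupling:
\begin{equation}\label{avg}
\sum\nolimits_i\pi_i\big[Q_i(sI-A)+(I+\omega\Lambda)R_i\big]e_i=0.
\end{equation}
Since $D^\top Q_i=0$ and $D^\top\Lambda=0$, multiplying by $D^\top$ and passing to the limit gives $D^\top\bar R\xi=0$.

If $s$ is unbounded, then $\langle e,\mathbf Qe\rangle\to0$ along a subsequence, so $\xi\in\mathcal D_{\mathcal S}$. This contradicts $D^\top\bar RD>0$. Otherwise we may assume that $s\to s_0$ with $\re s_0\ge-\alpha$, and then $\omega\to1$. Equations \eqref{Lam} and \eqref{avg} give
\begin{equation*}
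\bar Q\big[(s_0I-A)\xi+V\Gamma\bar R\xi\big]=0.
\end{equation*}
The bracket lies in $\mathcal D_{\mathcal S}$, so $V^\top$ annihilates it. By \eqref{param}, $V^\top\xi$ is then an eigenvector of $V^\top AZ-\Gamma\bar RZ$ with eigenvalue $s_0$. This contradicts the choice of $\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Between level changes, \eqref{node} is locally Lipschitz in the state on its domain. Concatenation gives a unique maximal solution on an interval $[0,T)$. Subtracting \eqref{local} from \eqref{xhat} yields
\begin{equation}\label{err}
\dot e_i=A_ie_i-Q_i\varepsilon_i-\psi_i-d_i.
\end{equation}
Both $\psi_i$ and $d_i$ lie in $\mathcal U_i$, so
\begin{equation}\label{free}
Q_i(\dot e_i-Ae_i)=-Q_i\varepsilon_i.
\end{equation}
Steps 1 and 2 use \eqref{free} in place of \eqref{err}, and hence do not involve the inputs.

\textit{Step 1: The levels in one block are bounded.}
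Fix a block $\mathcal B$. Let $b'\ge b$ be an integer such that $\|e_j\|\le\tau_{b'}$ on $[0,T)$ for every outside node $j$ that transmits to $\mathcal B$. For a source component we can take $b'=b$. Then
\begin{equation}\label{w}
\delta=\mathbf Le-w^\delta,\qquad o=\mathbf Re-w^o,
\end{equation}
where $w=\col(w^\delta,w^o)$ is a linear function of $\nu$ and those outside errors. Thus $\|w\|\le c\tau_{b'}$.

Let $(k^\star,\Lambda^\star)$ be the pair of Lemma~\ref{lem:pair}. Choose the least level $\ell\ge\max\{b'+2,\bar\ell\}$ that carries this pair, where the constant $\bar\ell\ge\ell_0+1$ is fixed below. All constants in this step are independent of $b'$, $\ell$, and the solution. Since the pair recurs periodically, $\ell\le b'+\kappa_{\mathcal B}$ for a constant integer $\kappa_{\mathcal B}$.

By \eqref{w} and \eqref{gap},
\begin{equation*}
\|r_i(0)\|\le c\tau_{b'}(0)\le c(\ell-1)^{-2}\tau_{\ell-1}(0).
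\end{equation*}
For $\bar\ell$ large enough, R1 therefore starts every node of $\mathcal B$ at a level at most $\ell$. Let $t_1$ be the first time at which one of them enters level $\ell+1$, with $t_1=T$ if none does.

Put $\varepsilon_i^\star=k^\star\delta_i+o_i+\Lambda^\star\zeta_i$. By \eqref{free} and \eqref{w}, the actual solution satisfies \eqref{frozen} for the pair $(k^\star,\Lambda^\star)$, with
\begin{align*}
f_i^e&=(\varepsilon_i^\star-Q_i\varepsilon_i)+k^\star w_i^\delta+w_i^o,\\
f_i^\zeta&=(k_i-k^\star)(o_i-\zeta_i)-k^\star w_i^o.
\end{align*}
At each time in $[0,t_1)$, node $i$ is in one of two situations.
\begin{itemize}
\item It is at level $\ell$. Then $k_i=k^\star$ and $\varepsilon_i^\star-Q_i\varepsilon_i=P_i\varepsilon_i$, whose norm is below $2\ell\tau_{\ell-1}$ by \eqref{inv}.
\item It is at a lower level. Then $\|r_i\|<\tau_{\ell-1}$ by \eqref{inv}. By \eqref{size}, each of $\varepsilon_i^\star$, $\varepsilon_i$, and $(k_i-k^\star)(o_i-\zeta_i)$ has norm at most $2\ell\tau_{\ell-1}$.
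\end{itemize}
Consequently, $\|f\|\le c\ell\tau_{\ell-1}$ on $[0,t_1)$. Also $\|\chi(0)\|\le c\tau_{\ell-1}(0)$. Lemma~\ref{lem:pair} with index $\ell-1$, followed by \eqref{w} and \eqref{gap}, gives
\begin{equation*}
\|e\|+\|r\|\le c_1\ell\,\tau_{\ell-1}\le\frac{c_1}{\ell}\,\tau_\ell\quad\text{on }[0,t_1)
\end{equation*}
for a constant $c_1$. Take $\bar\ell\ge2c_1$. If $t_1<T$, continuity gives $\|r_i(t_1)\|\le\tau_\ell(t_1)/2$ for all $i\in\mathcal B$, so no node can enter level $\ell+1$ at $t_1$. Hence $t_1=T$. We have proved that
\begin{equation*}
\ell_i\le b'+\kappa_{\mathcal B},\qquad\|e_i\|\le\tau_{b'+\kappa_{\mathcal B}}\quad\text{on }[0,T).
\end{equation*}

\textit{Step 2: The whole network.}
Apply Step~1 to every source component with $b'=b$, and let $\kappa_1$ be the largest of the resulting constants. Then apply it to $\mathcal F$ with $b'=b+\kappa_1$. This proves \eqref{bound} on $[0,T)$ with $\kappa=\kappa_1+\kappa_{\mathcal F}$, where $\kappa_{\mathcal F}=0$ if $\mathcal F$ is empty. There are thus finitely many level changes, and all $e_i$ and $r_i$ are bounded.

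\textit{Step 3: The barrier terms.}
Let $[t',t'')\subseteq[0,T)$ be a finite or infinite interval on which all levels are constant and all $d_i$ and $\dot\nu$ are bounded. Consider first a source component, for which $\dot w$ is then bounded. Put $\sigma_i=P_i\varepsilon_i$. From \eqref{err} and \eqref{w},
\begin{equation*}
\dot\sigma_i+(\alpha+1)\sigma_i=-P_i\big(k_i(\mathbf L\psi)_i+R_i\psi_i\big)+m_i,
\end{equation*}
where $m_i$ is linear in $e,\zeta,w,\dot w,d$ and hence bounded.

Let $\Phi(a)=-a-\ln(1-a)$ for $0\le a<1$. The function $z\mapsto\Phi(\|z\|)$ is continuously differentiable on the open unit ball, with gradient $z/(1-\|z\|)$. At $z=\sigma_i/\rho_i$ this gradient is $\psi_i$. Define
\begin{equation*}
W=\sum_{i\in\mathcal B}\frac{\pi_i}{k_i}\,\rho_i(t')\,\Phi\big(\|\sigma_i\|/\rho_i\big).
\end{equation*}
The ratio $\varrho=\rho_i(t')/\rho_i(t)$ is the same for all $i$. Lemma~\ref{lem:pos} therefore gives
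\begin{align*}
\dot W&=\varrho\sum_{i\in\mathcal B}\frac{\pi_i}{k_i}\psi_i^\top\big(\dot\sigma_i+(\alpha+1)\sigma_i\big)\\
&\le\varrho\,\|\psi\|\big(c-\lambda\|\psi\|\big).
\end{align*}
Since $\|\sigma_i\|/\rho_i=\|\psi_i\|/(1+\|\psi_i\|)$, the function $W$ is bounded on the set $\|\psi\|\le c/\lambda$. Outside this set it decreases. So $W$ is bounded on $[t',t'')$, the ratios $\|\sigma_i\|/\rho_i$ stay away from one, and $\psi$ is bounded.

By \eqref{err}, $\dot e_j$ is now bounded at every source node. Hence $\dot w$ is bounded for the block $\mathcal F$, and the same argument applies there.

\textit{Step 4: Continuation.}
If $T<\infty$, then $x$, $u$, $v$, and $\dot\nu$ are bounded on $[0,T)$. By Step~3, after the last level change the state has a bounded derivative and tends to a point with $\|P_i\varepsilon_i\|<\rho_i$ for all $i$. The solution can be continued from this point, after applying R2 and R3 if necessary. Thus $T=\infty$.

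The last assertion of the theorem follows by applying Step~3 to each of the finitely many intervals of constant levels. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
Theorem~\ref{thm:main}, which also applies to a source component by itself, gives (ii)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(i). Suppose that (i) holds and (ii) fails on a source component $\mathcal S$.

We first construct a smooth real function $\xi$ such that
\begin{equation}\label{ghost}
\dot\xi-A\xi\in\mathcal D_{\mathcal S},\qquad C_{\mathcal S}\xi=O(\ee^{-t}),\qquad\xi\not\to0.
\end{equation}
This is the obstruction identified in \cite{Hautus}. If (b) fails at $(s,\xi_0)$, take the real or the imaginary part of $\ee^{st}\xi_0$. If (a) fails, take a nonzero $z\in\mathcal D_{\mathcal S}\cap\ker C_{\mathcal S}$ and put
\begin{equation*}
\xi=\operatorname{adj}\Big(\frac{\mathrm d}{\mathrm dt}I-A\Big)z\phi,\qquad\phi(t)=\ee^{-(n-1)t}\sin\ee^t.
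\end{equation*}
Then $\dot\xi-A\xi$ is a scalar multiple of $z$. The leading term of $\operatorname{adj}(sI-A)$ is $s^{n-1}I$, and
\begin{equation*}
\phi^{(j)}(t)=\ee^{(j-n+1)t}\sin(\ee^t+j\pi/2)+O(\ee^{(j-n)t}).
\end{equation*}
Hence $\xi=z\sin(\ee^t+(n-1)\pi/2)+O(\ee^{-t})$, which gives \eqref{ghost}.

For each $i\in\mathcal S$, consider the following experiment. The plant follows $x=\xi$ with $u_i=0$, which is possible because $\mathcal D_{\mathcal S}\subseteq\im B_{-i}$. The sensor noise is $\nu_j=-C_j\xi$ for $j\in\mathcal S$, and there is no link noise. Choose a run $(\hat x_j^i)_{j\in\mathcal S}$. By (i), every $\hat x_j^i-\xi$ decays exponentially. In this run, node $i$ reads zero input and zero output, receives the signals $\hat x_j^i$, and responds with $\hat x_i^i$.

Now let $x\equiv0$, with zero inputs and no sensor noise, and apply the link noise
\begin{equation*}
\nu_{ij}=\hat x_j^i-\hat x_j^j.
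\end{equation*}
This noise is locally Lipschitz and decays exponentially. If each node $j$ transmits $\hat x_j^j$, then each node $i$ receives exactly what it received in experiment $i$. So $(\hat x_i^i)_{i\in\mathcal S}$ is a run, and (i) forces $\hat x_i^i\to0$. Together with $\hat x_i^i-\xi\to0$, this contradicts \eqref{ghost}. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:fb} and~\ref{thm:sm}}\label{app:control}
Closed-loop solutions exist locally by the standard theory of differential equations and inclusions \cite{Filippov}. Along a maximal solution on $[0,T)$, the input is locally bounded. Steps 1 and 2 of Section~\ref{app:main} thus give \eqref{bound} on $[0,T)$. If $T<\infty$ and $x$ is bounded, then so are the estimates and $u$, and Step~4 continues the solution. It remains to estimate $x$. Below, $e$ is stacked over all nodes.

For Theorem~\ref{thm:fb}, choose $\Delta>0$ such that solutions of \eqref{nominal} at least halve their distance to $x_r$ over every interval of length $\Delta$. By Gr\"onwall's inequality, the closed-loop state differs on $[t,t+\Delta]$ from the solution of \eqref{nominal} through $(t,x(t))$ by at most $c\,\tau_{b+\kappa}(t)$. This excludes finite escape and gives
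\begin{equation*}
\|(x-x_r)(t+\Delta)\|\le\tfrac12\|(x-x_r)(t)\|+c\,\tau_{b+\kappa}(t)
\end{equation*}
for all $t\ge0$. Iterating proves exponential decay.

For Theorem~\ref{thm:sm}, put $q^\iota=(B^\iota)^\top Xx$ and $\hat q^\iota=(B^\iota)^\top X\hat x_{i(\iota)}$. Every admissible value of $h(\hat q^\iota)$ satisfies
\begin{equation*}
(q^\iota)^\top h(\hat q^\iota)\ge\|q^\iota\|-2\|\hat q^\iota-q^\iota\|.
\end{equation*}
The matching condition gives $x^\top XB_vv\le\sum_\iota\beta^\iota\|q^\iota\|$. Therefore
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\,x^\top Xx&\le-\lambda\|x\|^2+c\|x\|\|e\|+c\|e\|\\
&\le-\frac\lambda2\|x\|^2+c\big(\|e\|^2+\|e\|\big).
\end{align*}
With \eqref{bound}, this excludes finite escape and proves that $x$ decays exponentially. \hfill$\square$

\end{document}
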